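\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\agg}{{\mathcal{A}}}
\newcommand{\full}{{full}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\osc}{osc}

\title{Choosing the groups in nested Kriging:\\ failure of clustering and efficient alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested Kriging handles a large data set by building Kriging sub-models on groups of observations and combining their predictions optimally. It is known to be consistent, and the groups are usually obtained by clustering. This article compares its accuracy with that of full Kriging when the observations carry measurement errors. It first proves that clustering can lose a power of the sample size $n$. In the plane, with the usual $\sqrt n$ groups, the mean square error is of order $n^{-1/2}$, up to a logarithm, for the Gaussian covariance and for every Mat\'ern covariance of smoothness above one. It then shows that a different choice of groups removes this loss. When the domain is cut into small cells that are assigned to the groups at random, the ratio of the nested and full Kriging errors tends to one, for Mat\'ern covariances of any smoothness in any dimension. Finally, a single partition, built without knowledge of the covariance, keeps this ratio below a power of $\log n$, simultaneously for all prediction points and all isotropic covariances that are valid in every dimension. The predictor and its computational complexity are unchanged.
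\end{abstract}

\section{Introduction}\label{sec:intro}

Kriging predicts a Gaussian random field from finitely many measurements. It is a standard tool in geostatistics, computer experiments and machine learning \citep{stein,rw}.

Let $Y$ be a centered Gaussian process on $\R^d$ with stationary covariance function $k$, normalized by $k(x,x)=1$. Let $X$ be a set of $n$ points of $D=[0,1]^d$. The observations are $y_t=Y(t)+\xi_t$, $t\in X$, where the errors $\xi_t\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $Y$. For $G\subset X$, the Kriging weights, predictor and mean square error based on $y_G=(y_t)_{t\in G}$ are
\begin{equation}\label{eq:kriging}
w_G(x)=\big(k(G,G)+\sigma^2I\big)^{-1}k(G,x),\qquad M_G(x)=w_G(x)^\top y_G,\qquad v_G(x)=1-k(x,G)w_G(x).
\end{equation}
The choice $G=X$ gives the full model $M_\full,v_\full$, whose direct computation takes $O(n^3)$ operations.

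Aggregation methods reduce this cost by splitting $X$ into $p$ groups and merging the $p$ corresponding predictors. Products of experts and Bayesian committee machines use weights that depend on the sub-model variances only \citep{tresp,deisenroth}. Nested Kriging \citep{rulliere} uses the best linear combination of the sub-models. \citet{bachoc} proved that the former methods can be inconsistent, and that nested Kriging is consistent, under a condition on the groups when there are measurement errors. They also showed that, for error-free observations on the line and the exponential covariance, nested Kriging is exact if and only if the groups consist of consecutive points. This result, numerical experiments and the consistency condition led them to recommend clustering. They left the asymptotic comparison with full Kriging open.

Convergence rates are available for other procedures. With a random split, averaging attains the optimal rate if the sub-models are deliberately under-regularized \citep{zhang,svz}, and \citet{svz} show in a white noise model that it fails to do so otherwise. With a spatial split in dimension one, \citet{shv} obtain optimal rates by gluing the local models, provided that each region is wider than the optimal bandwidth. \citet{allison} obtain optimal rates for nearest neighbor Kriging. \citet{liu} and \citet{chentuo} prove the consistency of other aggregation rules, the former by adding a common random subset to each cluster. For nested Kriging, consistency appears to be the only asymptotic result in the literature.

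This article asks whether nested Kriging can be as accurate as full Kriging, and with which groups. Proposition~\ref{prop:cluster} shows that clusters are not the right groups: with $p=\sqrt n$, they lose a power of $n$ in every dimension $d\ge2$ as soon as the Mat\'ern smoothness exceeds $d/2$. Proposition~\ref{prop:efficient} gives groups for which the loss vanishes, including in the leading constant. Each of them is a union of small cells scattered over the domain. Proposition~\ref{prop:universal} gives one partition that is optimal up to logarithms for an infinite-dimensional class of covariances. For instance, for the Mat\'ern $5/2$ covariance in the plane, $v_\full$ has order $n^{-5/7}$. Clustering gives $n^{-1/2}$ up to a logarithm, whereas scattered cells give $(1+o(1))v_\full$ at the same cost.

Section~\ref{sec:setting} recalls the nested Kriging predictor and states the assumptions. Section~\ref{sec:cluster} deals with clustering and Sect.~\ref{sec:cells} with scattered cells. Section~\ref{sec:conclusion} contains concluding remarks. The proofs are in the appendix.

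\section{The nested Kriging prediction with measurement errors}\label{sec:setting}

Let $X_1,\dots,X_p$ be a partition of $X$, and write $M_i=M_{X_i}$ and $w_i=w_{X_i}$. The nested Kriging predictor $M_\agg(x)$ is the linear combination of the $M_i(x)$ that attains
\begin{equation}\label{eq:nested}
v_\agg(x)=\min_{\alpha\in\R^p}\E\Big[\Big(Y(x)-\sum_{i=1}^p\alpha_iM_i(x)\Big)^2\Big].
\end{equation}
It is computed from the covariances $w_i^\top k(X_i,x)$ and $w_i^\top k(X_i,X_j)w_j+\sigma^2|w_i|^2 1_{i=j}$. If the groups have $O(n/p)$ points, one prediction takes $O(n^3/p^2+n^2+p^3)$ operations. This is $O(n^2)$ for $n^{1/2}\le p\le n^{2/3}$, and $p=\sqrt n$ also gives $O(n)$ storage \citep{rulliere,bachoc}.

Since $M_\full(x)$ is an orthogonal projection,
\[
\E\big[(M_\agg(x)-M_\full(x))^2\big]=v_\agg(x)-v_\full(x).
\]
Hence the expected Kullback--Leibler divergence of the exact predictive distribution from $\mathcal N(M_\agg(x),v_\agg(x))$ is $\frac12\log(v_\agg(x)/v_\full(x))$. The ratio $v_\agg/v_\full\ge1$ thus controls the whole pointwise predictive distribution.

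Below, $|\cdot|$ denotes a Euclidean norm, a cardinality or a volume. Cubes have sides parallel to the axes and may contain any part of their boundary. A dyadic number is a number $2^{-j}$, $j\in\mathbb N$, and the dyadic cubes of side $2^{-j}$ are the $2^{jd}$ cubes of the regular partition of $D$. Write $m=n/p$ and $\ell=\lceil\log n\rceil$.

\begin{assumption}[Design, noise and number of groups]\label{ass}
There are constants $A\ge1$ and $\gamma>0$ such that:
\begin{itemize}
\item[(H1)] every cube $Q\subset D$ with $|Q|\ge A\log(n)/n$ satisfies $n|Q|/A\le|X\cap Q|\le An|Q|$, and distinct points of $X$ are at distance at least $n^{-A}$;
\item[(H2)] $1/A\le\sigma^2\le A$;
\item[(H3)] $n^\gamma\le p\le n^{1-\gamma}$.
\end{itemize}
\end{assumption}

Assumption~\ref{ass} is in force throughout. Condition (H1) holds for grids and quasi-uniform designs. It also holds, almost surely for large $n$, for independent points with a density bounded above and below. The letters $c,C$ denote positive constants that depend on $d,A,\gamma$, and on $k$ in the statements where $k$ is fixed. The notation $a\asymp b$ means $cb\le a\le Cb$. The sample size is always assumed large enough in terms of the same quantities.

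The Mat\'ern covariance with smoothness $\nu>0$ and range $\theta>0$ has a spectral density proportional to $(\theta^{-2}+|\omega|^2)^{-\nu-d/2}$. The Gaussian covariance is $\exp(-|x-x'|^2/(2\theta^2))$. The following classical orders of magnitude, uniform in $x\in D$, are recovered in the appendix:
\begin{equation}\label{eq:fullrates}
v_\full(x)\asymp n^{-\beta},\quad\beta=\frac{2\nu}{2\nu+d}\quad\text{(Mat\'ern)},\qquad\qquad v_\full(x)\le\frac{(\log n)^C}{n}\quad\text{(Gaussian)}.
\end{equation}

\section{Groups obtained by clustering}\label{sec:cluster}

\begin{definition}[Clustering]
A partition of $X$ is a clustering if each group has at least $m/A$ points and diameter at most $Ap^{-1/d}$.
\end{definition}

A clustering has of order $p$ groups, whose shapes are arbitrary. After increasing $A$ if necessary, the definition covers a grid of about $p$ cubes and any reasonably balanced output of $k$-means.

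\begin{proposition}[Inefficiency of clustering]\label{prop:cluster}
Let $d\ge2$ and let $k$ be fixed. The following bounds hold for every clustering and every $x\in D$.
\begin{itemize}
\item[(i)] Let $p=\lceil\sqrt n\rceil$, and let $k$ be Mat\'ern with $\nu>d/2$, or Gaussian (in which case $\nu=\infty$). Then
\[
\frac{c}{\sqrt n\,\log n}\le v_\agg(x)\le\frac C{\sqrt n}\quad\text{if $d$ is even},\qquad\qquad
v_\agg(x)\ge c\,n^{-\frac{d+1}{d(2+1/\nu)}}\quad\text{if $d$ is odd}.
\]
In both cases, $v_\agg(x)\ge n^c\,v_\full(x)$.
\item[(ii)] If $k$ is Gaussian, then for any $p$,
\[
v_\agg(x)\ge\frac{c}{n\log n}\min\big(p^{2/d},\,n^2p^{-2-2/d}\big).
\]
\end{itemize}
\end{proposition}

In even dimension, (i) says that aggregating all the clusters improves the order $n^{-1/2}$, which the nearest cluster already achieves, by a logarithmic factor at most. Part (ii) gives a polynomial loss whenever $p\le n^{d/(d+1)-\gamma}$. For $d\ge3$, changing the number of clusters therefore does not help anywhere in the range of quadratic cost.

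The proof is in Appendix~\ref{app:cluster}. The reason for the loss is easily seen in the plane. A cluster of diameter $H=n^{-1/4}$ with $\sqrt n$ points estimates the gradient of $Y$ with an error of order one. Its sub-model uses this estimate to extrapolate to $x$, which adds a noise of variance $r^2$ at distance $r$. This noise is independent from one cluster to the next, so no linear combination cancels it. Summing the precisions $r^{-2}$ over the clusters gives only $H^{-2}\log(1/H)$. The mean of each cluster is very informative, but the sub-model does not report it.

\begin{remark}
The threshold $\nu=d/2$ in (i) cannot be lowered. If $\nu\le d/2$ and the groups are dyadic cubes, their side is at least of order $n^{-1/(2\nu+d)}$. The cube containing $x$ then gives an error $O(n^{-\beta})$ by itself, by \eqref{eq:sampling} below applied to a single cube of that size.
\end{remark}

\section{Groups made of scattered cells}\label{sec:cells}

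The following construction lies between clustering and assigning the points independently at random.

\begin{definition}[Scattered cells]\label{def:cells}
Let $Z\subset X$, let $\delta$ be dyadic and let $P\ge1$ be an integer. The cells are the sets $Z\cap Q$, where $Q$ is a dyadic cube of side $\delta$. Each cell receives a color, independently and uniformly in $\{1,\dots,P\}$. Group $i$ is the union of the cells of color $i$.
\end{definition}

Probabilities below refer to the colors. The errors $v_\agg$ and $v_\full$ are computed for the given partition.

\subsection{Asymptotic efficiency for Mat\'ern covariances}

\begin{proposition}[Asymptotic efficiency]\label{prop:efficient}
Let $k$ be a fixed Mat\'ern covariance, with any $\nu>0$ and $d\ge1$. There is $\eta_0=\eta_0(d,\nu,\gamma)>0$ with the following property. Fix $0<\eta<\eta_0$, and use Definition~\ref{def:cells} with $Z=X$, $P=p$ and the dyadic mesh such that
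\[
m^\beta n^\eta\le n\delta^d<2^d\,m^\beta n^\eta .
\]
Then, with constants that may also depend on $\eta$ and with probability at least $1-1/n$, all the groups have at most $2m$ points and
\begin{itemize}
\item[(i)] $v_\agg(x)\le(1+n^{-c})\,v_\full(x)$ for all $x\in D$ at distance at least $n^{-c}$ from the boundary;
\item[(ii)] $v_\agg(x)\le C\,v_\full(x)$ for all $x\in D$;
\item[(iii)] $\int_Dv_\agg\le(1+n^{-c})\int_Dv_\full$.
\end{itemize}
\end{proposition}

Nested Kriging is thus asymptotically efficient in the sense of \citet{stein}, for every number of groups allowed by (H3). The mesh depends on $\nu$, but not on the range or on the noise variance.

The proof is in Appendix~\ref{app:efficient}. A cell acts as one observation with a small error variance. The mesh makes this variance slightly smaller than the prediction variance of a typical sub-model. A group that owns a cell near $x$ then reports essentially the mean of that cell, plus a correction drawn from its distant cells. On average over the colors, these corrections are cancelled exactly by the groups that own no cell near $x$. What remains is Kriging from the nearby cell means. Gathering the points into cells thus has an effect comparable to the rescaling of the prior in \citet{svz}, although the sub-models are left untouched.

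\subsection{One partition for all isotropic covariances}

In practice, the groups are formed before the covariance is chosen. Let $\mathcal K_\infty$ be the class of the functions
\[
k(x,x')=\int_{[0,\infty)}e^{-u|x-x'|^2}\mu(du),\qquad\text{$\mu$ a probability measure}.
\]
These are the continuous isotropic correlations that are valid in every dimension \citep{schoenberg}. The class contains the Mat\'ern, Gaussian, powered exponential and Cauchy families, with all their ranges, and their mixtures.

\begin{definition}[Multiscale partition]\label{def:multi}
Let $\delta_1,\dots,\delta_J$ be the dyadic numbers such that $\ell^3/n\le\delta^d\le1/(\ell^2p)$. List the points of $X$ so that the points of each dyadic cube are consecutive, and deal them cyclically into $J$ layers $Z_1,\dots,Z_J$. Split each $Z_j$ as in Definition~\ref{def:cells}, with mesh $\delta_j$ and $P=\lfloor p/J\rfloor$ colors.
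\end{definition}

\begin{proposition}[Universal near-efficiency]\label{prop:universal}
There is $C_d$, depending only on $d$, such that for $n\ge n_0(d,A,\gamma)$ the following holds with probability at least $1-1/n$. The multiscale partition has at most $p$ groups, each with at most $2m$ points, and
\[
v_\agg(x)\le(\log n)^{C_d}\,v_\full(x)\qquad\text{for all }k\in\mathcal K_\infty,\ \sigma^2\in[1/A,A],\ x\in D.
\]
\end{proposition}

The proof is in Appendix~\ref{app:universal}. One of the layers has a mesh suited to $k$, and the minimum in \eqref{eq:nested} takes advantage of it automatically. The covariance may depend on $n$, so arbitrarily short ranges are covered. For the Gaussian covariance in the plane and $p=\sqrt n$, the error is $n^{-1}$ up to logarithms, against $n^{-1/2}$ for clustering.

\begin{remark}
For one given $k$, $\sigma^2$ and $x$, the proof gives the same bound as soon as $k$ has a spectral density that is a nonincreasing function of $|\omega|$. The mixture representation serves only to make the bound simultaneous.
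\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

With measurement errors, the accuracy of nested Kriging depends strongly on the groups. Clusters lose a power of $n$ for smooth fields in dimension two and above. Scattered cells recover the full Kriging error for Mat\'ern fields, and a multiscale version does so up to logarithms for all of $\mathcal K_\infty$ at once. Only the assignment of the points has to change in an existing implementation.

Several questions remain. The results are asymptotic, the exponents $c$ and $C_d$ have not been optimized, and the sample size from which scattered cells outperform clusters should be studied numerically. It is not known whether a partition that ignores the covariance can achieve a ratio tending to one. Strongly non-uniform designs and noise variances tending to zero are not covered.

\appendix

\section{Variational formulas}\label{app:var}

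The prediction point $x$ is fixed and omitted from the notation. Let $\cH$ be the reproducing kernel Hilbert space of $k$ on $\R^d$, with norm $\norm\cdot$, and let $k_t=k(t,\cdot)$. For $G\subset X$, put
\[
\cT_Gf=\sigma^{-2}\sum_{t\in G}f(t)k_t,\qquad\norm f_G^2=\norm f^2+\sigma^{-2}\sum_{t\in G}f(t)^2,\qquad e_G=k_x-\sum_{t\in G}w_G(t)k_t .
\]
The Kriging equations give
\begin{equation}\label{eq:basic}
e_G=(I+\cT_G)^{-1}k_x,\qquad w_G(t)=e_G(t)/\sigma^2,\qquad v_G=\norm{e_G}^2+\sigma^2|w_G|^2=e_G(x)=\norm{e_G}_G^2 .
\end{equation}
More generally, let $g_j\in\cH$ and $s_j>0$ be finitely many, and let $\cE(f)=\norm f^2+\sum_j\langle g_j,f\rangle^2/s_j$. Then
\begin{equation}\label{eq:dual}
\min_u\Big\{\Big\|k_x-\sum_ju_jg_j\Big\|^2+\sum_js_ju_j^2\Big\}=\sup_{f\ne0}\frac{f(x)^2}{\cE(f)} .
\end{equation}
Indeed, both sides equal $g(x)=\cE(g)$, where $g=(I+\sum_js_j^{-1}g_j\otimes g_j)^{-1}k_x$, and the minimum is attained at $u_j=\langle g_j,g\rangle/s_j$. In particular,
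\[
v_G=\sup_f\frac{f(x)^2}{\norm f_G^2},\qquad\text{and likewise}\qquad\mathrm V[Y(x)-Y(t)\mid y_G]=\sup_f\frac{(f(x)-f(t))^2}{\norm f_G^2}.
\]
Finally, for disjoint groups $G_i$ and $\sum_i\alpha_i=1$,
\begin{equation}\label{eq:mse}
\E\Big[\Big(Y(x)-\sum_i\alpha_iM_{G_i}\Big)^2\Big]=\Big\|\sum_i\alpha_ie_{G_i}\Big\|^2+\sigma^2\sum_i\alpha_i^2|w_{G_i}|^2 .
\end{equation}

\section{Proof of Proposition~\ref{prop:cluster}}\label{app:cluster}

Put $H=p^{-1/d}$. The proposition follows from a more general bound.

\begin{lemma}\label{lem:cluster}
Let $j\ge1$ be an integer with $mH^{2j-2}\ge1$. Put $\varpi=\min(1,mH^{2j})$ and
\[
\mathcal I(\rho)=m\,\varpi^{-2}\sum_{1\le l\le\rho/H}l^{d-1-2j}.
\]
For any clustering, $1/v_\agg\le C(\rho^{-2\nu}+\mathcal I(\rho))$ for $AH\le\rho\le c$ if $k$ is Mat\'ern with $\nu>j$, and $1/v_\agg\le C\mathcal I(1)$ if $k$ is Gaussian.
\end{lemma}

\begin{proof}
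Fix a group $G$ and a point $t_0\in G$. Put $r=|x-t_0|$ and $w=w_G$. By (H1), $|G|\asymp m$. For a multi-index $\iota$ with $|\iota|\le j$, let $D_\iota=\partial^\iota Y(t_0)/\iota!$. These variables are linearly independent, and $Y(t_0+u)=\sum_{|\iota|\le j}u^\iota D_\iota+o(|u|^j)$ in $L^2$.

\emph{Step 1: estimation of the derivatives.} Let $\Pi$ be a polynomial of degree at most $j$ with supremum norm one on the ball $B(t_0,2AH)$. By compactness, the part of this ball where $|\Pi|\le2\epsilon$ has volume $o(1)H^d$ as $\epsilon\to0$, uniformly in $\Pi$. Cover $D$, with bounded overlap, by cubes of volume $A\log(n)/n=o(H^d)$. A cube containing a point of $G$ where $|\Pi|\le\epsilon$ lies in that part of the ball. For a small constant $\epsilon$, (H1) then shows that $|\Pi|>\epsilon$ on half of $G$. By equivalence of norms,
\[
|\partial^\iota\Pi(t_0)|^2\le Cm^{-1}H^{-2|\iota|}\sum_{t\in G}\Pi(t)^2 .
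\]
So there are weights on $G$, of Euclidean norm at most $Cm^{-1/2}H^{-|\iota|}$, that reproduce $\partial^\iota\Pi(t_0)/\iota!$ for all such polynomials. Applied to $y_G$, they give an estimator $\hat D_\iota$ with
\begin{equation}\label{eq:deriv}
\norm{\hat D_\iota-D_\iota}_{L^2}\le o(H^{j-|\iota|})+C\sigma m^{-1/2}H^{-|\iota|}.
\end{equation}
This holds for any value of the noise variance, with the same constants.

\emph{Step 2: the weights are large.} Let $E_i(u)$ be the $L^2$ distance from $Y(t_0+u)$ to the span of the $D_\iota$, $|\iota|\le i$. There is $r_0>0$ such that
\begin{equation}\label{eq:gap}
E_{j-1}(u)-E_j(u)\ge c|u|^j,\qquad|u|\le r_0,
\end{equation}
because $E_j(u)=o(|u|^j)$ and $E_{j-1}(u)\asymp|u|^j$ near zero. For the Gaussian covariance one can take $r_0=\sqrt d$, since then $E_{j-1}(u)^2-E_j(u)^2=e^{-|u/\theta|^2}|u/\theta|^{2j}/j!$ and $E_{j-1}(u)\le C|u|^j$.

Assume $H\le r\le r_0$ and put $u=x-t_0$. Let $w'$ and $v'$ be the Kriging weights and error of $G$ when the noise variance is $\epsilon^2\varpi\le\sigma^2$. The projection of $Y(x)$ on the span of the $D_\iota$, $|\iota|\le j$, has coefficients $O(r^{|\iota|})$. Replacing $D_\iota$ by $\hat D_\iota$ in this projection gives
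\[
\sqrt{v'}\le E_j(u)+(o(1)+C\epsilon)r^j .
\]
On the other hand, $\sum_tw'(t)Y(t)$ is within $C\sqrt m|w'|H^j$ of the span of the $D_\iota$, $|\iota|<j$. Therefore
\[
\sqrt{v'}\ge E_{j-1}(u)-C\sqrt m|w'|H^j .
\]
For a small constant $\epsilon$, \eqref{eq:gap} yields $\sqrt m|w'|\ge c(r/H)^j$. Diagonalizing $k(G,G)$ in \eqref{eq:kriging} shows that $|w|\ge\epsilon^2\varpi\sigma^{-2}|w'|$. Thus
\begin{equation}\label{eq:large}
\sqrt m\,|w|\ge c\,\varpi\,(r/H)^j .
\end{equation}

\emph{Step 3: the signal is bounded.} The predictor $\sum_{|\iota|<j}u^\iota\hat D_\iota$ and the condition $mH^{2j-2}\ge1$ give $\sqrt{v_G}\le Cr^{j-1}$. Expand $Y(x)-\sum_tw(t)Y(t)$ to order $j-1$ at $t_0$. By linear independence of the $D_\iota$,
\[
\Big|\sum_tw(t)(t-t_0)^\iota\Big|\le Cr^{|\iota|}+C\sqrt m|w|H^j,\qquad|\iota|<j .
\]
In the Mat\'ern case, let $\rho\le r_0/2$ and let $f$ be a fixed smooth bump, rescaled to the ball $B(x,\rho)$, with $f(x)=1$. Then $\norm f^2\le C\rho^{-2\nu}$. In the Gaussian case, let $f=k_x$ and $\rho=\sqrt d$. In both cases $|\partial^\iota f|\le C\rho^{-|\iota|}$ for $|\iota|\le j$, and $f$ vanishes on $G$ unless $r\le\min(2\rho,r_0)$. Taylor's formula at $t_0$ gives
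\[
\Big|\sum_tw(t)f(t)\Big|\le C+C\sqrt m|w|(H/\rho)^j .
\]
Together with \eqref{eq:large}, this yields
\begin{equation}\label{eq:info}
\frac{(\sum_tw(t)f(t))^2}{|w|^2}\le Cm\,\varpi^{-2}(1+r/H)^{-2j}.
\end{equation}
For $r<H$, \eqref{eq:info} holds by the Cauchy--Schwarz inequality.

Apply \eqref{eq:dual} with $g_i=\sum_tw_i(t)k_t$ and $s_i=\sigma^2|w_i|^2$, omitting the groups with $w_i=0$. It bounds $1/v_\agg$ by $\norm f^2$ plus $\sigma^{-2}$ times the sum of \eqref{eq:info} over the groups. By (H1), at most $Cl^d$ groups have $r\le lH$. Summing over dyadic shells proves the lemma.
\end{proof}

For (i), take $j=\lfloor d/2\rfloor$, so that $\varpi\asymp1$. If $d$ is even, $\mathcal I(\rho)\le C\sqrt n\log n$, and a constant $\rho$ gives the lower bound. Moreover, some group is within $CH$ of $x$. By \eqref{eq:deriv}, its error is at most $C(H^{2j}+1/m)\le C/\sqrt n$.

If $d$ is odd, $\mathcal I(\rho)\le Cn^{(d+1)/(2d)}\rho$. In the Mat\'ern case take $\rho=n^{-(d+1)/(2d(2\nu+1))}$, which exceeds $AH$ because $\nu>d/2$. The exponents obtained are smaller than $\beta$ when $\nu>d/2$, and smaller than one in the Gaussian case. The last claim of (i) then follows from \eqref{eq:fullrates}.

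For (ii), take $j=1$. Then $\mathcal I(1)\le CnH^2\varpi^{-2}\log n$, which is the stated bound. \qed

\section{Aggregation of scattered cells}\label{app:key}

Consider Definition~\ref{def:cells}, with groups $G_1,\dots,G_P$. A set of cells is identified with its union. Put
\[
\tau^2=\frac1{|Z|\delta^d},\qquad L=P^{1/d}\delta,\qquad\Gamma=\ell^4,\qquad\tau_a^2=\frac{\sigma^2}{|a|}\quad\text{for a cell $a$}.
\]
In both applications, $|a|\asymp\tau^{-2}$ for all cells, $\tau\le1$, $L\le1$ and $|Z|/P\le2m$. This is assumed from now on.

Let $\eps>0$ be at most a small constant $\eps_0(d,A,\gamma)$. Let $R_i$ be the set of cells of color at least $i$, and consider the indices $1\le i\le i_*=\lfloor(1-\eps)P\rfloor$. Put $\pi_i=(P-i+1)/P\ge\eps$. Given $G_1,\dots,G_{i-1}$, the group $G_i$ contains each cell of $R_i$ independently, with probability $q_i=1/(\pi_iP)$.

Let $W\ni x$ be a union of $N$ dyadic cubes of side $\delta$. The cells in $W$ are called near, and the others far. Fix numbers $0<V\le V'$, $V_->0$ and $V_+\ge\tau^2$. A set $F$ of far cells is \emph{good} if
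\begin{equation}\label{eq:good}
V_-\le v_F\le V_+\qquad\text{and}\qquad\Delta_F^2:=\sup_{t\in W}\mathrm V[Y(x)-Y(t)\mid y_F]\le\eps^2\min(V_-,\tau^2).
\end{equation}
The set $R_i$ is \emph{admissible} if the following two conditions hold.
\begin{itemize}
\item[(A1)] Given $R_i$, the far part of $G_i$ is good with probability at least $1-\eps$.
\item[(A2)] For all probability measures $\lambda_a$ on the near cells $a$ of $R_i$, and all $f\in\cH$,
\[
f(x)^2\le V\cE(f)\quad\text{and}\quad\sup_Wf^2\le V'\cE(f),\qquad\text{where}\quad\cE(f)=\norm f^2+\sum_a\frac{(\lambda_af)^2}{\pi_i\tau_a^2}
\]
and $\lambda_af=\sum_{t\in a}\lambda_a(t)f(t)$.
\end{itemize}
Condition (A2) says that $Y(x)$ can be predicted with error $V$ from averages over near cells. The next lemma, which holds for any covariance, shows that the sub-models do almost as well.

\begin{lemma}[Aggregation]\label{lem:key}
Put $\vartheta=\eps+\tau^2/V_-$ and $\Theta=1+\vartheta$. Assume that
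\begin{equation}\label{eq:small}
\frac{V'}{\tau^2}+\frac{V_+}P\Big(\frac N{\tau^2}+\frac1V\Big)\le\frac{\eps^3}{\Gamma^2\Theta^2}.
\end{equation}
Outside an event of probability at most $6e^{-\Gamma}$, the following holds. If $R_1,\dots,R_{i_*}$ are admissible, some combination of the $M_{G_i}$ with coefficients bounded by $C$ has mean square error at most $(1+C\Gamma\sqrt\vartheta)^2V$.
\end{lemma}

\begin{proof}
\emph{Step 1: adding one cell.} Let $F$ be good and let $a$ be near. For $t\in a$, $|f(t)-f(x)|\le\Delta_F\norm f_F$. By the triangle inequality,
\[
\norm f_{F\cup a}=(1+O(\eps))\big(\norm f_F^2+f(x)^2/\tau_a^2\big)^{1/2}.
\]
Hence $v_{F\cup a}=(1+O(\eps))v^*$, where $v^*=(1/v_F+1/\tau_a^2)^{-1}$. By \eqref{eq:basic}, for $t\in a$,
\[
|e_{F\cup a}(t)-v_{F\cup a}|\le\Delta_F\sqrt{v_{F\cup a}}\le C\eps v^* .
\]
So the weights $w_{F\cup a}(t)$ are positive on $a$, and their sum over $a$ is $\kappa_a=(1+O(\eps))v^*/\tau_a^2$. The Cauchy--Schwarz inequality gives $\sigma^2|w_{F\cup a}|^2\ge\kappa_a^2\tau_a^2$. It follows that
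\begin{equation}\label{eq:onecell}
\kappa_a^{-1}\le C\Theta,\qquad v_{F\cup a}\le(1+C\vartheta)\kappa_a^2\tau_a^2,\qquad\norm{e_{F\cup a}}^2\le C\vartheta\,\kappa_a^2\tau_a^2 .
\end{equation}
Let $\lambda_a(t)=w_{F\cup a}(t)/\kappa_a$ for $t\in a$, and let $g_a=\sum_{t\in a}\lambda_a(t)k_t$. The equation $(I+\cT_F+\cT_a)e_{F\cup a}=k_x$ reads $e_{F\cup a}=e_F-\kappa_a(I+\cT_F)^{-1}g_a$. For any numbers $u_a$, this gives the exact identity
\begin{equation}\label{eq:exchange}
\Big(1-\sum_a\frac{u_a}{\kappa_a}\Big)e_F+\sum_a\frac{u_a}{\kappa_a}e_{F\cup a}=(I+\cT_F)^{-1}\Big(k_x-\sum_au_ag_a\Big).
\end{equation}
The operator $(I+\cT_F)^{-1}$ is a contraction, so the far cells cannot increase the bias.

\emph{Step 2: the coefficients.} They are chosen so that \eqref{eq:exchange} appears as an expectation, in the spirit of the Mecke formula \citep{last}. Let $F$ be the far part of $G_i$. If $R_i$ is not admissible or $F$ is not good, put $\alpha_i=0$ and $B_i=U_i=0$. Otherwise, let $u$ be the minimizer in \eqref{eq:dual} for the functions $g_a$ and the numbers $\pi_i\tau_a^2$, where $a$ ranges over the near cells of $R_i$. Put
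\[
B_i=\Big\|k_x-\sum_au_ag_a\Big\|^2,\qquad U_i=\pi_i\sum_a\tau_a^2u_a^2 .
\]
Recall that $u_a=\lambda_ag/(\pi_i\tau_a^2)$ with $\cE(g)=B_i+U_i$. By (A2),
\begin{equation}\label{eq:u}
B_i+U_i\le V,\qquad(\pi_i\tau_a^2u_a)^2\le VV' .
\end{equation}
Given $R_i$ and $F$, let $P_0$ be the probability that $G_i=F$. Let $P_1$ be the probability that $G_i=F\cup a$, for one specified near cell $a$ of $R_i$. By \eqref{eq:small}, $Nq_i\le\eps$. Hence $P_0\ge1-\eps$ and $P_1\ge(1-\eps)q_i$. Define
\[
\alpha_i=\frac{1-\sum_au_a/\kappa_a}{PP_0}\quad\text{if }G_i=F,\qquad\qquad\alpha_i=\frac{u_a}{\kappa_aPP_1}\quad\text{if }G_i=F\cup a,
\]
and $\alpha_i=0$ if $G_i$ has two or more near cells. Given $R_i$ and $F$, the mean of $\alpha_i$ is $1/P$. By \eqref{eq:exchange}, the mean of $\alpha_ie_{G_i}$ has norm at most $\sqrt{B_i}/P$.

\emph{Step 3: second moments.} Let $\E_i$ denote the expectation given $G_1,\dots,G_{i-1}$. Put
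\[
z_i=\sigma^2\alpha_i^2|w_{G_i}|^2,\qquad\bar B=\frac1P\sum_i\E_iB_i,\qquad\bar U=\frac1P\sum_i\E_iU_i,
\]
so that $\bar B+\bar U\le V$. When $G_i=F$, the Cauchy--Schwarz inequality and \eqref{eq:small} give
\[
\alpha_i^2\le\frac{C\Theta^2}{P^2}\Big(1+\frac{NV}{\eps\tau^2}\Big)\le\frac{C\eps^2V}{\Gamma^2PV_+},\qquad\alpha_i^2v_F\le\frac{C\eps^2V}{\Gamma^2P}.
\]
When $G_i=F\cup a$, we have $1/(PP_1)\le\pi_i/(1-\eps)$. Then \eqref{eq:small}, \eqref{eq:onecell} and \eqref{eq:u} give
\[
\alpha_i^2\le\frac{C\Theta^2V}{\tau^2}\le\frac{C\eps^2}{\Gamma^2},\qquad\alpha_i^2v_{F\cup a}\le\frac{C\Theta VV'}{\tau^2}\le\frac{C\eps^2V}{\Gamma^2}.
\]
This second case has probability $P_1$ for each $a$, and $1/(P^2P_1)\le\pi_i/((1-\eps)P)$. Summing over $a$ and $i$, and using $V\le V_+$, we obtain
\[
\sum_i\E_i\alpha_i^2\le\frac{C\eps^2}{\Gamma^2},\qquad\sum_i\E_i\norm{\alpha_ie_{G_i}}^2\le C\vartheta V,\qquad\sum_i\E_iz_i\le(1+C\vartheta)\bar U+C\eps^2V .
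\]
Since $z_i\le C\eps^2V/\Gamma^2$, we also have $\sum_i\E_iz_i^2\le C\Theta\eps^2V^2/\Gamma^2$. All these bounds hold surely.

\emph{Step 4: concentration.} We use the following case of \citet[Theorem~3.4]{pinelis}. Consider a martingale in a Hilbert space, started at zero, whose increments have norm at most $K$ and whose conditional second moments sum to at most $K^2$. For $\Gamma\ge e^2$, its norm exceeds $\Gamma K$ with probability at most $2e^{-\Gamma}$.

Apply this to the centered sums of $\alpha_i$, of $\alpha_ie_{G_i}$ and of $z_i$. If all the $R_i$ are admissible, (A1) gives $\sum_i\E_i\alpha_i\ge1-3\eps$. In that case, outside an event of probability $6e^{-\Gamma}$,
\[
\sum_i\alpha_i\ge1-C\eps,\qquad\Big\|\sum_i\alpha_ie_{G_i}\Big\|\le\sqrt{\bar B}+C\Gamma\sqrt{\vartheta V},\qquad\sum_iz_i\le\bar U+C\vartheta V .
\]
Divide the $\alpha_i$ by their sum and apply \eqref{eq:mse}.
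\end{proof}

\section{Spectral and probabilistic bounds}\label{app:tools}

In Lemmas~\ref{lem:lower} to~\ref{lem:far}, $k(x,x')=\int e^{i\omega\cdot(x-x')}S(\omega)\,d\omega$, where $S$ is a nonincreasing function of $|\omega|$. The constants of this appendix do not depend on $k$. For $z\ge1$, put
\[
\Psi(z)=\frac1z+\int\min\Big(S(\omega),\frac1z\Big)d\omega,\qquad h(z)=(z\Psi(z))^{-1/d}\le1 .
\]
The function $\Psi$ is a version of the learning curve bound of \citet{opper}, and $h$ is the associated bandwidth. Both are nonincreasing, and $\Psi\le2$. Let $\Omega$ be the radius of the ball of unit volume. If $S(\omega)\ge1/z$, the ball of radius $|\omega|$ has volume at most $z\Psi(z)$, so that $|\omega|\le\Omega/h(z)$. Therefore
\begin{equation}\label{eq:tail}
\int_{|\omega|>\Omega/h(z)}S(\omega)\,d\omega\le\Psi(z).
\end{equation}
For a fixed Mat\'ern covariance, $\Psi(z)\asymp z^{-\beta}$ and $h(z)\asymp z^{-1/(2\nu+d)}$. For a fixed Gaussian covariance, $\Psi(n)\asymp(\log n)^{d/2}/n$.

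\begin{lemma}\label{lem:lower}
Let $\Lambda,K,z\ge1$. If, for all $\rho>0$, every cube of side $\rho$ contains at most $\Lambda(K+z\rho^d)$ points of $G$, then $v_G\ge c\Lambda^{-1}\min(\Psi(z),1/K)$. In particular,
\begin{equation}\label{eq:fulllower}
v_\full\ge c\min(\Psi(n),1/\ell)\ge c\,\Psi(n)/(2\ell).
\end{equation}
\end{lemma}

\begin{proof}
Majorize the indicator of the unit ball by a nonnegative integrable function with compactly supported Fourier transform. Schur's test then gives the large sieve inequality
\[
\int_{|\omega|<R}\Big|\sum_{t\in G}u_te^{i\omega\cdot t}\Big|^2d\omega\le C\Lambda(KR^d+z)|u|^2 .
\]
Let $Y_1$ be a process with spectral density $S_1=\min(S,1/z)$, and let $\psi$ be its variance. The function $S_1$ is a mixture of indicators of balls, with total mass at most $1/z$. Hence $\mathrm V[\sum u_tY_1(t)]\le C\Lambda(K\psi+1)|u|^2$.

The predictor with weights $u$ has error at least $\mathrm V[Y_1(x)-\sum u_tY_1(t)]+\sigma^2|u|^2$. Either the first term is at least $\psi/4$, or $\mathrm V[\sum u_tY_1(t)]\ge\psi/4$. In both cases the error is at least $c\Lambda^{-1}\min(\psi,1/K)$. The test function $k_x$ also gives $v_G\ge(1+|G|/\sigma^2)^{-1}\ge c\Lambda^{-1}\min(1/z,1/K)$. These two bounds prove the first claim. For \eqref{eq:fulllower}, use (H1) with $K=\ell$ and $z=n$.
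\end{proof}

The next lemma is a norming set argument, as in \citet{jetter}.

\begin{lemma}\label{lem:poly}
Let $1\le z\le z'\le n$, and let $W_0\subset D$ be a cube of side $\rho\le h(z)$. Let $\rho_1$ be the largest dyadic number below $\rho/(8d\ell^2)$. For each dyadic cube $Q\subset W_0$ of side $\rho_1$, let $\mu_Q$ be a probability measure on $Q$. For $f\in\cH$, put $K(f)=\max_Q|\mu_Qf|+\Psi(z)^{1/2}\norm f$. Then $\sup_{W_0}|f|\le CK(f)$. If $\rho=h(z)$, then for $x,t\in W_0$,
\[
|f(x)-f(t)|\le C\ell^2\,\frac{|x-t|}{h(z')}\,K(f)+C\Psi(z')^{1/2}\norm f .
\]
\end{lemma}

\begin{proof}
Write $f(t)=\int e^{i\omega\cdot t}\varphi(\omega)S(\omega)\,d\omega$ with $\int|\varphi|^2S=\norm f^2$. Split $f=f_0+f_1$ according to whether $|\omega|\le\Omega/h(z)$ or not. By \eqref{eq:tail}, $|f_1|\le\Psi(z)^{1/2}\norm f$. Let $\Pi$ be the Taylor polynomial of $f_0$ of degree $\ell$ at the center of $W_0$. On $W_0$,
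\[
|f_0-\Pi|\le C^{\ell+1}\norm f/(\ell+1)!\le\norm f/n .
\]
Markov's inequality for polynomials bounds each partial derivative of $\Pi$ on $W_0$ by $2\ell^2\rho^{-1}\sup_{W_0}|\Pi|$. A maximizer of $|\Pi|$ lies in a subcube of $W_0$ of side $\rho/(4d\ell^2)$. This subcube contains some $Q$, and $\Pi$ varies on it by at most half of its maximum. Thus $\sup_{W_0}|\Pi|\le2\max_Q|\mu_Q\Pi|\le CK(f)$, which proves the first claim.

For the second claim, Markov's inequality bounds the increment of $\Pi$. Splitting $f_1$ at the frequency $\Omega/h(z')$ and using \eqref{eq:tail} gives
\[
|f_1(x)-f_1(t)|\le\Big(C\frac{|x-t|}{h(z')}\Psi(z)^{1/2}+2\Psi(z')^{1/2}\Big)\norm f.\qedhere
\]
\end{proof}

Return to the setting of Appendix~\ref{app:key}. The coloring is \emph{well mixed} if, for all $i\le i_*$ and all dyadic cubes $Q$ containing at least $\eps^{-3}\ell^2$ cells,
\begin{equation}\label{eq:mixed}
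(1-\eps)\pi_i|Z\cap Q|\le|R_i\cap Q|\le(1+\eps)\pi_i|Z\cap Q| ,
\end{equation}
where points are counted. By Chernoff's bound, each of these inequalities fails with probability at most $e^{-c\ell^2}$. So the coloring is well mixed with probability at least $1-n^{-3}$.

\begin{lemma}\label{lem:far}
Assume that $P\ge2^d\eps^{-3}\ell^2$, that $N\le\eps^2P$ and that $R_i$ satisfies \eqref{eq:mixed}. Given $R_i$, the far part $F$ of $G_i$ has the following properties, on an event of probability at least $1-n^{-2}$ that does not depend on $k$ or $\sigma^2$. First, $v_F\ge c\ell^{-1}\min(\Psi(m),\tau^2)$. Second, if $1\le z\le z'\le n$, if $h(z)\ge\ell^4L$ and if $W$ has diameter $r\le h(z)$, then
\[
v_F\le C(\tau^2+\Psi(z)),\qquad\Delta_F^2\le C\ell^4\frac{r^2}{h(z')^2}(\tau^2+\Psi(z))+C\Psi(z').
\]
With no cell excluded, the bound on $v_F$ holds for $F=G_1$, simultaneously for all $x\in D$.
\end{lemma}

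\begin{proof}
Let $Q$ be a dyadic cube of side at least $L/2$. By \eqref{eq:mixed}, the expected number of cells of $F$ in $Q$ lies between $c|Q|/L^d-\eps$ and $C|Q|/L^d$. Chernoff's bound and a union bound show that, with probability at least $1-n^{-2}$:
\begin{itemize}
\item[(a)] each dyadic cube of side in $(L/2,L]$ contains at most $C\ell$ cells of $F$;
\item[(b)] each dyadic cube of volume at least $\ell^{3/2}L^d$ contains a cell of $F$.
\end{itemize}
By (a), a cube of side $\rho$ contains at most $C\ell(\tau^{-2}+m\rho^d)$ points of $F$, and Lemma~\ref{lem:lower} gives the lower bound. For the upper bounds, apply Lemma~\ref{lem:poly} to a cube of side $h(z)$ containing $W$. By (b), $\mu_Q$ can be taken uniform on a cell of $F$, and then $|\mu_Qf|\le C\tau\norm f_F$.
\end{proof}

The last lemma makes the bounds simultaneous. Call two triples $(k,\sigma^2,x)$ \emph{close} if their values of $\sigma^2$ and their entries of $k(X,X)$ and $k(X,x)$ differ by at most $n^{-6}$.

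\begin{lemma}\label{lem:net}
Any set of triples in $\mathcal K_\infty\times[1/A,A]\times D$ has a subset of at most $e^{C\ell^3}$ elements such that each triple of the set is within $n^{-6}/2$, in the above sense, of an element of the subset. Moreover, suppose that for one triple, a combination of the sub-models with coefficients bounded by $C$ has error at most $Kv_\full$. Then $v_\agg\le(1+1/n)Kv_\full$ for every close triple.
\end{lemma}

\begin{proof}
Write $k(x,x')=\phi(|x-x'|^2)$. The mixture representation gives $|\phi^{(j)}(u)|\le j!/u^j$. Cover $[n^{-2A}/16,d]$ by $O(\ell)$ intervals $[u_0,3u_0/2]$. On each of them, $\phi$ is determined within $n^{-7}$ by the first $O(\ell)$ numbers $u_0^j\phi^{(j)}(u_0)/j!\in[-1,1]$, rounded to precision $n^{-8}$. Also round $\sigma^2$ and $x$ to precision $n^{-2A-8}$. By (H1), at most one point of $X$ is within $n^{-A}/3$ of $x$. If there is one, record its index and its rounded covariance with $x$. There are $e^{O(\ell^3)}$ possible records. Since $|\phi'(u)|\le1/u$, triples with the same record are within $n^{-6}/2$ of each other.

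For the second claim, note that $|w_G|\le C$ and that $(k(G,G)+\sigma^2I)^{-1}$ has norm at most $A$. Between close triples, each $w_G$ therefore changes by $O(n^{-5})$. The error of the given combination and $v_\full$ both change by $O(n^{-3})$. This suffices because $v_\full\ge c/n$.
\end{proof}

\section{Proof of Proposition~\ref{prop:efficient}}\label{app:efficient}

Put $s=\nu+d/2$ and $\langle\omega\rangle=(\theta^{-2}+|\omega|^2)^{1/2}$. Then $\cH=H^s(\R^d)$, and $\norm f^2$ is a constant multiple of $\int\langle\omega\rangle^{2s}|\hat f|^2$. Let
\[
b=n^{-1/(2s)},\quad h_m=m^{-1/(2s)}=bp^{1/(2s)},\quad\zeta=n^\eta,\quad r=\zeta b,\quad\varsigma=\tfrac12\min(\nu,1),\quad\eps=\zeta^{-\min(\varsigma,1/6)} .
\]
The choice of $\delta$ gives $\tau^2\asymp h_m^{2\nu}/\zeta$ and $L\asymp\zeta^{1/d}h_m$. Finitely many quantities $\zeta^Cp^{-c}$ and $\zeta^Cm^{-c}$ occur below, with exponents depending only on $d$ and $\nu$. We choose $\eta_0$ so that all of them are $o(\zeta^{-4})$.

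A cell has at most $C\zeta m^\beta\le m/\ell^3$ points. By Chernoff's bound, all the groups have at most $2m$ points with probability at least $1-n^{-2}$. Let $W$ be the union of the dyadic cubes $B$ of side $\bar b\in(b/2,b]$ that meet the ball $B(x,2r)$. Then $N/\tau^2\asymp nr^d=\zeta^db^{-2\nu}$. We show that $R_i$ is admissible whenever it satisfies \eqref{eq:mixed}.

\emph{Step 1: condition (A1).} The expected number of cells of $F$ within distance $h_m$ of $x$ is at most $C(h_m/L)^d\le C/\zeta\le\eps/2$. If there is none, a bump of radius $h_m$ shows that $v_F\ge V_-:=ch_m^{2\nu}$. With this value, $\vartheta\le C\eps$.

Apply Lemma~\ref{lem:far} with $\ell^4L\le h(z)\le C\ell^4L$ and $h(z')\asymp(rh_m)^{1/2}$. It gives $v_F\le V_+:=C(\ell^4L)^{2\nu}\le\zeta^C\tau^2$. Since $r/h_m=\zeta p^{-1/(2s)}$, it also gives
\[
\Delta_F^2\le C\ell^4(r/h_m)V_++C(r/h_m)^\nu h_m^{2\nu}\le\zeta^Cp^{-c}\tau^2\le\eps^2\min(V_-,\tau^2).
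\]
So (A1) holds.

\emph{Step 2: a sampling inequality.} On a cube, $H^s$ embeds in the H\"older space $C^\varsigma$ \citep{adams}. By scaling, and since $nb^{2s}=1$, each cube $B$ satisfies
\begin{equation}\label{eq:sobolev}
\sup_Bf^2+b^{2\varsigma}[f]_{C^\varsigma(B)}^2\le Cb^{2\nu}\big(|f|_{H^s(B)}^2+n\norm f_{L^2(B)}^2\big).
\end{equation}
Here $|\cdot|_{H^s(B)}$ is the Sobolev--Slobodeckij seminorm of order $s$, for which $\sum_B|f|^2_{H^s(B)}\le C\norm f^2$.

Divide $W$ into dyadic cubes $Q$ of side $\asymp b/\zeta$. Each contains at least $cp^\beta\zeta^{-d-1}$ cells, so \eqref{eq:mixed} applies to it. Put $n_Q=|X\cap Q|$ and $U^2=\sum_Qn_Q\sup_Qf^2$. By (H1), $n\norm f^2_{L^2(W)}\le AU^2$. Summing \eqref{eq:sobolev} over $B$ gives
\[
\sum_Qn_Q(\osc_Qf)^2\le C\zeta^{-2\varsigma}(\norm f^2+U^2)\le C\eps^2(\norm f^2+U^2).
\]
For every cell $a\subset Q$, $\sup_Q|f|\le|\lambda_af|+\osc_Qf$. By \eqref{eq:mixed} and the triangle inequality,
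\[
U\le\sigma\Big(\frac{\cE(f)-\norm f^2}{1-\eps}\Big)^{1/2}+C\eps(\norm f+U).
\]
Absorbing the last term, and using \eqref{eq:sobolev} again, we obtain
\begin{equation}\label{eq:sampling}
\begin{gathered}
\norm f^2+\sigma^{-2}\sum_{t\in X\cap W}f(t)^2\le(1+C\eps)\cE(f),\\
\norm f_{L^2(W)}^2\le Cb^{2s}\cE(f),\qquad\sup_Wf^2\le Cb^{2\nu}\cE(f).
\end{gathered}
\end{equation}
Thus (A2) holds for every $x$ with $V=V'=Cb^{2\nu}$. For $i=1$ and uniform $\lambda_a$, we have $\cE(f)\le\norm f_X^2$, so that $v_\full\le Cb^{2\nu}$. Together with \eqref{eq:fulllower}, this gives $v_\full\asymp b^{2\nu}=n^{-\beta}$.

\emph{Step 3: the exact constant.} Assume that $B(x,2r)\subset D$. As in covariance tapering \citep{furrer}, we localize with a positive definite function. Let $\chi_0$ be smooth, even and supported in the unit ball, with $\chi_0(0)=1$ and $\hat\chi_0\ge0$. Let $\chi=\chi_0((\cdot-x)/r)$. Then $|\chi|\le1$, and $\chi$ is an average of the functions $e^{i\omega'\cdot(t-x)}$ under a probability measure whose moment of order $s$ is $O(r^{-s})$. We have
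\[
\langle\omega+\omega'\rangle^s\le(1+\eps)^s\langle\omega\rangle^s+(2|\omega'|/\eps)^s .
\]
By Minkowski's inequality, every $g\in\cH$ therefore satisfies
\begin{equation}\label{eq:taper}
\norm{\chi g}\le(1+C\eps)\norm g+C(\eps r)^{-s}\norm g_{L^2}.
\end{equation}
Let $\rho=\zeta^{1/2}b$. Let $\mathcal S$ be the convolution with a fixed smooth, even, compactly supported probability density with nonnegative Fourier transform, rescaled to width $\rho$. Put $g=(I-\mathcal S)^{\lceil s\rceil}f$. In the Fourier domain, one sees that $\norm g\le\norm f$ and $\norm g_{L^2}\le C\rho^s\norm f$.

The function $f-g$ is the convolution of $f$ with a smooth kernel of width $O(\rho)=o(r)$. On the support of $\chi$, it coincides with the convolution $g'$ of $f1_W$ with the same kernel. Moreover, $\norm{g'}\le C\rho^{-s}\norm f_{L^2(W)}$ and $\norm{g'}_{L^2}\le C\norm f_{L^2(W)}$. Apply \eqref{eq:taper} to $g$ and to $g'$. Since $\eps\ge\zeta^{-1/6}$ and $s>1/2$, \eqref{eq:sampling} gives
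\[
\norm{\chi f}\le\Big(1+C\eps+C\Big(\frac\rho{\eps r}\Big)^s\Big)\norm f+C\Big(\frac b\rho\Big)^s\cE(f)^{1/2}\le\norm f+C\eps\,\cE(f)^{1/2}.
\]
The first inequality in \eqref{eq:sampling} now yields
\[
f(x)^2=(\chi f)(x)^2\le v_\full\norm{\chi f}_X^2\le(1+C\eps)\,v_\full\,\cE(f).
\]
So (A2) holds with $V=(1+C\eps)v_\full$ and $V'=Cb^{2\nu}$.

\emph{Step 4: conclusion.} For both choices of $V$, the left side of \eqref{eq:small} is at most $C\zeta p^{-\beta}+\zeta^Cp^{\beta-1}$, so \eqref{eq:small} holds. Lemma~\ref{lem:key} gives an error at most $(1+C\ell^4\sqrt\eps)^2V$, except with probability $6e^{-\ell^4}$ or when the coloring is not well mixed. Take a union bound over the finite sets given by Lemma~\ref{lem:net}, once for the points with $B(x,2r)\subset D$ and once for all points. This proves (i) and (ii). Part (iii) follows, after decreasing $c$, because $v_\full\asymp n^{-\beta}$ on $D$ and the boundary strip has volume $O(n^{-c})$. \qed

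\section{Proof of Proposition~\ref{prop:universal}}\label{app:universal}

Take $\eps=\eps_0$, and note that $J\asymp\ell$. Each layer has $|X\cap Q|/J+O(1)$ points in each dyadic cube $Q$. By (H1), the standing assumptions of Appendix~\ref{app:key} hold in each layer, with $\tau^2\asymp1/(mL^d)$. From one layer to the next $L$ doubles, and $L^d$ ranges from order $\ell^2/m$ to order $\ell^{-3}$.

A cell has $O(m/\ell^3)$ points and the mean group size is $(1+o(1))m$. Hence, with probability at least $1-1/(2n)$, the following holds in all layers: the groups have at most $2m$ points, the coloring is well mixed, and $G_1$ satisfies the last claim of Lemma~\ref{lem:far}. This event does not depend on $(k,\sigma^2,x)$, and we work on it.

Fix a triple for which $k$ has a radially nonincreasing spectral density. We show that, except with probability $6e^{-\ell^4}$, some combination of the sub-models with bounded coefficients has error at most $\ell^{C_d}\Psi(n)$.

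\emph{Step 1: choice of the layer.} If $\Psi(m)\le\ell^{-4d-3}$, then $\ell^3/m\le(h(m)/\ell^4)^d\le\ell^{-4}$. So there is a layer with $\ell^4L\le h(m)<2\ell^4L$, and we choose it. It has $\tau^2\asymp\ell^{4d}\Psi(m)$. If $\Psi(m)>\ell^{-4d-3}$, we choose the finest layer, which has $\tau^2\asymp\ell^{-2}$. In both cases,
\begin{equation}\label{eq:level}
c\ell^{-2}\le\tau^2/\Psi(m)\le C\ell^{4d+1}.
\end{equation}
In both cases also $v_{G_1}\le C\ell^2\tau^2$, by Lemma~\ref{lem:far} in the first case and because $v_{G_1}\le1$ in the second.

Let $B$, and then $B'$, be large constants depending only on $d$. If $\Psi(n)>\ell^{-B'}\Psi(m)$, the single sub-model $M_{G_1}$ proves the claim. Assume from now on that
\begin{equation}\label{eq:nontrivial}
\Psi(n)\le\ell^{-B'}\Psi(m).
\end{equation}
Let $W$ be the dyadic cube containing $x$ with side $r\in(\ell^{-B}h(n)/2,\ell^{-B}h(n)]$. Then
\[
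N=r^d|Z|\tau^2\asymp\ell^{-Bd-1}\tau^2/\Psi(n)\ge c\ell^{B'-Bd-3}.
\]
Since $m\Psi(m)\le n\Psi(n)$, we have $\Psi(m)/p\le\Psi(n)$. With \eqref{eq:level}, this gives $N\le\eps^2P$ for large $B$.

\emph{Step 2: condition (A1).} Put $V_-=c\ell^{-4d-2}\tau^2$ and $V_+=C\ell^2\tau^2$, so that $\vartheta\le C\ell^{4d+2}$. With probability at least $1-n^{-2}$, the far part $F$ of $G_i$ satisfies
\[
V_-\le v_F\le V_+,\qquad\Delta_F^2\le C\ell^4(r/h(n))^2\tau^2+C\Psi(n).
\]
The lower bound comes from Lemma~\ref{lem:far} and \eqref{eq:level}. In the first case of Step 1, the upper bounds are those of Lemma~\ref{lem:far} with $z=m$ and $z'=n$. In the second case they already hold for the unconditional variances, by \eqref{eq:tail}. By \eqref{eq:level} and \eqref{eq:nontrivial}, $\Delta_F^2\le C(\ell^{4-2B}+\ell^{2-B'})\tau^2$. So $F$ is good when $B$ and $B'$ are large.

\emph{Step 3: condition (A2).} Apply Lemma~\ref{lem:poly} with $W_0=W$ and $z=n$. Each cube $Q$ contains of order $N\ell^{-2d}$ cells, so \eqref{eq:mixed} applies to it when $B'$ is large. Let $\mu_Q$ be the average of the $\lambda_a$ over the cells of $R_i$ in $Q$, with weights proportional to $|a|$. Then
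\[
(\mu_Qf)^2\le\frac{\sigma^2\pi_i\,\cE(f)}{|R_i\cap Q|}\le\frac{C\,\cE(f)}{|Z||Q|}\le C\ell^{(B+2)d+1}\Psi(n)\,\cE(f).
\]
Thus (A2) holds with $V=V'=C\ell^{(B+2)d+1}\Psi(n)$.

\emph{Step 4: conclusion.} We have $V_+/P\le C\ell^{4d+4}\Psi(m)/p\le C\ell^{4d+4}\Psi(n)$. The left side of \eqref{eq:small} is therefore at most
\[
C\ell^{(B+2)d+3-B'}+C\ell^{4d+4-Bd},
\]
whereas its right side is at least $c\ell^{-8d-12}$. So \eqref{eq:small} holds for suitable $B$ and $B'$, and Lemma~\ref{lem:key} proves the claim. In particular $v_\full\le\ell^{C_d}\Psi(n)$, which gives the Gaussian part of \eqref{eq:fullrates}.

By \eqref{eq:fulllower}, the error obtained is at most $C\ell^{C_d+1}v_\full$. Every $k\in\mathcal K_\infty$ whose mixing measure has no atom at zero has a radially nonincreasing spectral density. Apply Lemma~\ref{lem:net} to the corresponding triples. The union bound costs $6e^{C\ell^3-\ell^4}\le1/(2n)$. An atom at zero can be moved to a small positive value, with an arbitrarily small change in the covariances. Hence every triple is close to an element of the finite set. The second part of Lemma~\ref{lem:net} completes the proof, after increasing $C_d$. \qed

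\end{document}
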